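# A-posteriori verification of local solutions without second-order conditions for control problems with finite-dimensional control space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-convex optimal control problems with finitely many box-constrained controls. We give a residual-based test that proves the existence of a local solution within a computed distance of a numerical solution. It requires no second-order sufficient condition. For strongly monotone state equations with $C^{2,1}$ data, and residual norms known up to a fixed factor, the test succeeds near every strict local solution once the discretization is fine enough. For analytic data and growth of order $q\ge2$, the verified radius is $O((r_u+\eta^2)^{1/(q-1)})$. Here $r_u$ is the residual of the variational inequality, and $\eta$ bounds the residuals of the state equation, the adjoint equation and sufficiently many sensitivity equations. Two converse results hold in the abstract problem class, for methods that use Galerkin data and non-sharp residual bounds. No such method encloses the minimizer over a fixed neighborhood with a better order in $\eta$. For analytic data, none can verify a local solution close to a point that is not a strict local solution.

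**Key words.** non-convex optimal control, numerical verification, degenerate minimizers, a-posteriori error estimates

**AMS subject classifications.** 49M25, 49K40, 65N15, 65G20

## 1. Introduction

This paper deals with the optimal control problem
$$\min\ J(y,u)=g(y)+j(u)\quad\text{subject to}\quad E(y,u)=0,\quad u\in U_{ad}.\tag{P}$$
The state belongs to a real Banach space $Y$ and the control to $U=\mathbb R^n$. The admissible set is $U_{ad}=\{u:\ u_a\le u\le u_b\}$ with $-\infty\le u_{a,i}<u_{b,i}\le\infty$. Typical instances are tracking problems in $Y=H_0^1(\Omega)$ governed by
$$-\operatorname{div}\Big(\sum_{i=1}^n u_i\chi_{\Omega_i}\nabla y\Big)=b\tag{1.1}$$
or by
$$-\Delta y+\sum_{i=1}^n u_i\nu_i(y)=b.\tag{1.2}$$
As (P) is not convex, a numerical solution $u_h$ with small residuals need not be close to any local solution. One would like to prove from computed quantities that it is, and to bound the distance.

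Akindeinde and Wachsmuth [1, Theorem 3.22] achieved this for strongly monotone $E$. They compute a lower bound $\alpha$ for the reduced Hessian on the components that are not strongly active. If $\alpha>0$ and the residuals are small enough, they obtain a local solution $\bar u$ that satisfies the second-order sufficient condition (SSC) and
$$|\bar u-u_h|\le\frac2\alpha\,(r_u+\omega_yr_y+\omega_pr_p).\tag{1.3}$$
Here $r_y,r_p,r_u$ are the residuals of the optimality system, and $\omega_y,\omega_p$ are computable weights.

This result has two limitations. First, it says nothing about solutions at which SSC fails, and no bound of the form (1.3) holds there in general. In Section 4.2 we give a problem of type (1.1) whose residuals are $O(h)$, while the control error has exact order $h^{2/3}$. Second, (1.3) is linear in $r_y$ and $r_p$, although under SSC the error in finitely many parameters is of second order in the discretization errors.

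Earlier verification methods known to us also rest on coercivity. This holds for the work of Rösch and Wachsmuth [16], for the adaptive method in [2], and for the certificates of Zheng and Mei [18] for Bolza problems. Halilovic and Heinzel [11] obtain guaranteed bounds for the cost and the gradient of surrogate models, but certify only stationarity on their non-convex problems. Estimators that reflect the faster convergence of the parameters were derived by Becker and Vexler [5], who assume a non-degenerate solution, and by Becker, Innerberger and Praetorius [3] for linear-quadratic problems.

Growth conditions weaker than SSC appear as hypotheses in a-priori estimates, see Jork [12]. Pham [14, 15] gives criteria for the minimality of degenerate critical points of exactly known functions. In our situation, neither the critical point nor any value of the reduced functional is known exactly.

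Our aim is to remove SSC from the verification and to find out how far verification can go. The main results are Theorems 3.5 and 3.7. Under Assumption 1 below, they give the following.

- One computable inequality on a sphere around $u_h$ implies that the sphere encloses a local solution. Only local stability of the state equation is needed.
- For strongly monotone $E$, and residual norms known up to a fixed factor, every strict local solution is verified on sufficiently fine discretizations.
- Under SSC on the critical cone, without strict complementarity, the verified radius is $O(r_u+\eta^2)$. Here $\eta$ bounds the residuals of the state, the adjoint state and their first sensitivities. For analytic data and growth of order $q\ge2$ the radius is $O((r_u+\eta^2)^{1/(q-1)})$, using sensitivities up to an order $m\ge(q-1)/2$.
- In the abstract class, this order in $\eta$ is optimal for enclosing the minimizer over a fixed neighborhood. For analytic data, strictness is necessary for verification. The competing methods are specified in Section 3.3.

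Several ingredients are known. Comparing values on the boundary of a ball is the existence argument of [1, 16]. Correcting the cost by the adjoint-weighted residual is the idea of [4], see also [13]. The resulting doubling of the Taylor order is Wigner's $2n+1$ rule from perturbation theory. The relation between growth and stability under Lipschitz or linear perturbations is studied in [7, Proposition 4.32] and [8], and our arguments for analytic functions draw on [6, 10, 14].

The step that turns these ideas into a verification method is Lemma 3.1. It bounds the error in *increments* of the reduced functional explicitly. The bound is quadratic in the residuals and vanishes with the distance between the controls.

### 1.1. The abstract framework

A mapping is of class $C^{k,1}$ if it is $k$ times Fréchet differentiable and its $k$-th derivative is Lipschitz continuous on bounded sets. We speak of *analytic data* if $E$, $g$ and $j$ are in addition real analytic. Fix a closed ball $B\subset U$ whose interior meets $U_{ad}$, and put $K=U_{ad}\cap B$.

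**Assumption 1.**

1. *The mappings $E:Y\times U\to Y^*$, $g:Y\to\mathbb R$ and $j:U\to\mathbb R$ are of class $C^{2,1}$.*
2. *There are a bounded open convex set $D\subset Y$ and $\delta>0$ with the following properties. For each $u\in K$, the mapping $E(\cdot,u)$ has a zero $S(u)\in D$, the operator $E_y(S(u),u)$ is invertible, and*
$$\|E(y_1,u)-E(y_2,u)\|\ge\delta\|y_1-y_2\|\qquad\forall y_1,y_2\in D.\tag{1.4}$$

**Proposition 1.1.** *Given the first part of Assumption 1, the second part holds in each of the following cases.*

(i) *$E$ is strongly monotone, that is, $\langle E(y_1,u)-E(y_2,u),y_1-y_2\rangle\ge\delta\|y_1-y_2\|^2$ for all $y_1,y_2\in Y$ and $u\in K$. Then $D$ can be any open ball containing $S(K)$.*

(ii) *There are $y_0,u_0,\beta,\varrho$ with $\|E_y(y_0,u_0)^{-1}\|\le\beta$ such that, for $\|y-y_0\|\le\varrho$ and $u\in K$,*
$$2\beta\|E_y(y,u)-E_y(y_0,u_0)\|\le1,\qquad2\beta\|E(y_0,u)\|<\varrho.$$
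*Then one can take $D=\{y:\|y-y_0\|<\varrho\}$ and $\delta=1/(2\beta)$.*

*Proof.* Case (i) is the setting of [1]. It follows from the Browder–Minty and Lax–Milgram theorems [17] and the bound $\|S(u)\|\le\|E(0,u)\|/\delta$. In case (ii), the map $y\mapsto y-E_y(y_0,u_0)^{-1}E(y,u)$ sends $\overline D$ into $D$ and has Lipschitz constant $1/2$. This gives the zero and (1.4). Invertibility follows from a Neumann series. ∎

Assumption 1 is in force throughout. By the implicit function theorem, the reduced functional
$$f(u)=g(S(u))+j(u),\qquad u\in K,$$
is locally the restriction of a $C^2$ function, which is analytic for analytic data. We call $\bar u\in U_{ad}\cap\operatorname{int}B$ a *(strict) local solution* if it is a (strict) local minimizer of $f$ on $K$. Equivalently, $(S(\bar u),\bar u)$ is a (strict) local solution of (P) in $Y\times U$.

The Lagrange functional is
$$\mathcal L(y,u,p)=g(y)+j(u)-\langle E(y,u),p\rangle,$$
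and the adjoint state $P(u)$ solves $\mathcal L_y(S(u),u,P(u))=0$.

### 1.2. Discretization

Let $Y_h\subset Y$ be finite-dimensional and $u_h\in K$. An *approximating family* is a pair of $C^1$ maps $\hat y,\hat p:K\to Y_h$. We write $y_h=\hat y(u_h)$, $p_h=\hat p(u_h)$ and
$$\rho_y(u)=E(\hat y(u),u),\qquad\rho_p(u)=\mathcal L_y(\hat y(u),u,\hat p(u)),\qquad F(u)=\mathcal L(\hat y(u),u,\hat p(u)).$$

We will use two families. The *Galerkin family* consists of the discrete state $S_h(u)$ and the discrete adjoint state $P_h(u)$. For it, $F$ is the discrete reduced functional. The *Taylor family of degree $m$* consists of the Taylor polynomials of $S_h$ and $P_h$ at $u_h$.

**Assumption 2.** *Non-negative numbers $r_y,r_p,r_u,M_p$ and functions $d_y,d_p,\ell$ are available such that, for all $u\in K$,*
$$\|\rho_y(u_h)\|\le r_y,\qquad\|\rho_p(u_h)\|\le r_p,\qquad\|\hat p(u)\|\le M_p,$$
$$\|\rho_y(u)-\rho_y(u_h)\|\le d_y(u),\qquad\|\rho_p(u)-\rho_p(u_h)\|\le d_p(u),$$
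$$\|\hat y(u)-y_h\|+|u-u_h|+\|\hat p(u)-p_h\|\le\ell(u),$$
$$F'(u_h)(u-u_h)\ge-r_u|u-u_h|.\tag{1.5}$$
*Moreover, $D$ contains the closed ball of radius $r_y/\delta$ around each $\hat y(u)$.*

If $y_h$ and $p_h$ solve the Galerkin equations, then $F'(u_h)=\mathcal L_u(y_h,u_h,p_h)$. In this case $r_y,r_p,r_u$ are the residuals in (1.3). The next notion is needed only to describe when the test succeeds.

**Definition 1.2.** The bounds have *accuracy $(\eta,m)$*, where $m\ge1$ is an integer, if with $t=|u-u_h|$
$$r_y,\,r_p\le\eta,\qquad d_y(u),\,d_p(u)\le\eta t+Mt^{m+1},\qquad\ell(u)\le Mt\qquad\forall u\in K.$$
Here $M$ is a fixed constant. They have accuracy $(\eta,\infty)$ if this holds without the term $Mt^{m+1}$.

**Notational convention.** We write $|\cdot|$ for the Euclidean norm and $B_r(u)$ for closed balls in $U$. For an index set $I$, we denote by $\mathbb R^I$ the corresponding coordinate subspace and by $\nabla_If$ the projection of $\nabla f$ onto it. Generic constants $c,C>0$ do not depend on $Y_h$, $u_h$, $\eta$ or $r_u$.

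## 2. Verification of optimality for the reduced functional

In this section the state equation enters only through the following estimate, which is established in Section 3.1.

**Assumption 3.** *A function $\omega$ is available with*
$$\big|f(u)-f(u_h)-\big(F(u)-F(u_h)\big)\big|\le\omega(u)\qquad\forall u\in K.\tag{2.1}$$

Let $\Sigma_t=\{u\in U_{ad}:|u-u_h|=t\}$. We call a radius $t>0$ *verified* if $B_t(u_h)\subset B$ and
$$\inf_{u\in\Sigma_t}\big(F(u)-F(u_h)-\omega(u)\big)>0.\tag{2.2}$$

**Theorem 2.1.** *Let Assumption 3 hold. If $t$ is verified, there is a local solution $\bar u$ with $|\bar u-u_h|<t$. If $0\le t_1<t_2$ and all radii in $(t_1,t_2]$ are verified, then every minimizer of $f$ over $U_{ad}\cap B_{t_2}(u_h)$ lies in $B_{t_1}(u_h)$.*

*Proof.* For a verified $t$, (2.1) and (2.2) give $f>f(u_h)$ on $\Sigma_t$. This proves the second claim. It also shows that a minimizer of $f$ over the compact set $U_{ad}\cap B_t(u_h)$ does not lie on $\Sigma_t$. Hence it is a local solution. ∎

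A radius can be checked with finitely many evaluations. Let $M_{E_u}$ bound $\|E_u\|$ on $D\times K$. Then $f$ has the Lipschitz constant $\Lambda=\sup_K|j'|+\delta^{-1}M_{E_u}\sup_D\|g'\|$. If the expression in (2.2) exceeds $\Lambda s$ on a finite $s$-net of $\Sigma_t$, then $f>f(u_h)$ on $\Sigma_t$, which is all the proof uses. For a verified radius, this happens for all small $s$.

Where SSC can be certified as in [1], that conclusion is retained. Computable values of the constants in the next statement are given in [1, Section 3].

**Corollary 2.2.** *Let Assumption 3 hold and let $t$ be verified. Let $c_{f'},c_{f''}$ be Lipschitz constants of $f',f''$ on $U_{ad}\cap B_t(u_h)$. Let $A$ be an index set such that, for each $i\in A$, either $u_{h,i}=u_{a,i}$ and $f'(u_h)_i>c_{f'}t$, or $u_{h,i}=u_{b,i}$ and $f'(u_h)_i<-c_{f'}t$. Suppose that $f''(u_h)[v,v]\ge\alpha|v|^2$ whenever $v|_A=0$, with $\alpha>c_{f''}t$. Then there is exactly one local solution with $|\bar u-u_h|<t$, and it satisfies SSC.*

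*Proof.* For $i\in A$, the derivative $f'(\cdot)_i$ keeps its strict sign on $U_{ad}\cap B_t(u_h)$. So every local solution in the open ball agrees with $u_h$ on $A$, and these constraints are strongly active. On the corresponding face we have $f''\ge\alpha-c_{f''}t>0$. ∎

We now show that small radii are verified near a strict local solution $\bar u$. Fix $R\in(0,1]$ such that $B_{2R}(\bar u)\subset\operatorname{int}B$ and $\bar u$ is the only minimizer of $f$ on
$$N=U_{ad}\cap B_{2R}(\bar u).$$
For $\epsilon\ge0$ define
$$\Theta(\epsilon)=\max\{|u-\bar u|:\ u\in N,\ f(u)-f(\bar u)\le\epsilon|u-\bar u|\}.\tag{2.3}$$
We say that $f$ has *growth of order $q$* at $\bar u$ if, for some $\kappa>0$,
$$f(u)-f(\bar u)\ge\kappa|u-\bar u|^q\qquad\forall u\in N.\tag{2.4}$$
By compactness it suffices to have this near $\bar u$. For $q=2$ it is equivalent to SSC on the critical cone [7].

For analytic $f$ we use the following facts on sets and maps definable in $\mathbb R_{\rm an}$, that is, globally subanalytic ones. They can be found in [9].

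- **(D1)** Semialgebraic sets are definable, and so are restrictions of analytic functions to compact balls in their domain. Sets described by first-order formulas in definable sets are definable.
- **(D2)** A definable family of non-empty sets has a definable selection. A definable map on a non-empty open set is $C^1$ on some non-empty open subset.
- **(D3)** If a definable set $T\subset\mathbb R^2$ has empty interior, then $\{\mu:(t,\mu)\in T\}$ is finite for all but finitely many $t$.
- **(D4)** A positive definable function on an interval $(0,t_0)$ equals $at^q(1+o(1))$ as $t\to0$, with $a>0$ and $q\in\mathbb Q$.

**Lemma 2.3.** *The function $\Theta$ is non-decreasing and tends to $0$ as $\epsilon\to0$. Growth of order $q>1$ implies $\Theta(\epsilon)\le(\epsilon/\kappa)^{1/(q-1)}$.*

*If $f$ is analytic, it has growth of some order $q\ge2$. Moreover, either $\Theta$ vanishes near $0$, or $q$ can be chosen such that also $\Theta(\epsilon)\ge c\,\epsilon^{1/(q-1)}$ for small $\epsilon$. In the latter case we call $q$ the exact order.*

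*Proof.* The first claims follow from (2.3), (2.4) and the compactness of $N$. For analytic $f$, (D1) and (D4) give
$$\psi(t):=\min\{f(u)-f(\bar u):u\in U_{ad},\ |u-\bar u|=t\}=at^q(1+o(1)).$$
If $f'(\bar u)v>0$ for all feasible unit directions $v$, then $\psi(t)\ge ct$. In this case $\Theta$ vanishes near $0$ and growth of order $2$ holds.

Otherwise $f'(\bar u)v=0$ for one such direction. Then $\psi(t)\le Ct^2$, so $q\ge2$, and (2.4) holds with this $q$. For small $\epsilon$, the radius $t=(\epsilon/2a)^{1/(q-1)}$ satisfies $\psi(t)\le2at^q=\epsilon t$. Hence $\Theta(\epsilon)\ge t$. ∎

**Lemma 2.4.** *Let Assumption 3 hold, and let $u_h\in N$ and $2\Theta(5\epsilon)<t\le R$. Suppose that*
$$f(u_h)-f(\bar u)\le\epsilon|u_h-\bar u|\qquad\text{and}\qquad\omega\le\epsilon t\ \text{ on }\Sigma_t\cap K.$$
*Then $t$ is verified and $|u_h-\bar u|<t/2$.*

*Proof.* By (2.3), $|u_h-\bar u|\le\Theta(\epsilon)<t/2$. Hence $B_t(u_h)\subset B_{2R}(\bar u)$. Each $u\in\Sigma_t$ satisfies $|u-\bar u|>t/2>\Theta(5\epsilon)$, and therefore
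$$f(u)-f(u_h)>5\epsilon|u-\bar u|-\epsilon|u_h-\bar u|\ge2\epsilon t.$$
By (2.1), the expression in (2.2) is at least $f(u)-f(u_h)-2\epsilon t$. This is a positive continuous function on the compact set $\Sigma_t$. ∎

The hypothesis on $f(u_h)$ often follows from approximate stationarity. We use an elementary property of boxes. If $u\in U_{ad}$ is close enough to a given $\bar u\in U_{ad}$, then every bound active at $u$ is active at $\bar u$. Thus
$$u-\bar u\in\mathbb R^{I(u)},\qquad I(u):=\{i:u_{a,i}<u_i<u_{b,i}\}.\tag{2.5}$$

**Lemma 2.5.** *Let $f$ be analytic or have growth of order $2$ at $\bar u$. Then there are $c_1\ge1$ and $R_1\in(0,R]$ with the following property. If $u\in U_{ad}\cap B_{R_1}(\bar u)$, $\epsilon\ge0$, and $f'(u)(u'-u)\ge-\epsilon|u'-u|$ for all $u'\in K$, then*
$$f(u)-f(\bar u)\le c_1\epsilon|u-\bar u|.$$

*Proof.* The Bochnak–Łojasiewicz inequality [6] states that an analytic function $\varphi$ with $\varphi(0)=0$ satisfies $|\varphi(x)|\le C|x|\,|\nabla\varphi(x)|$ near $0$. For analytic $f$, apply it to the restrictions of $f(\bar u+\cdot)-f(\bar u)$ to the finitely many subspaces $\mathbb R^I$. The claim follows from (2.5) and $|\nabla_{I(u)}f(u)|\le\epsilon$.

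Now assume growth of order $2$ and put $v=u-\bar u$. For small $v$ we have $\bar u+3v\in N$. Second-order expansions at $\bar u$ give
$$f'(u)v=\tfrac12\big(f(u)-f(\bar u)\big)+\tfrac16\big(f(\bar u+3v)-f(\bar u)\big)+o(|v|^2).$$
The second term is at least $\frac32\kappa|v|^2$ and absorbs the remainder. Taking $u'=\bar u$, we get $f(u)-f(\bar u)\le2f'(u)v\le2\epsilon|v|$. ∎

**Theorem 2.6.** *Let Assumption 3 hold and let $\bar u$ be a strict local solution.*

(a) *Suppose that $\omega(u)\le\epsilon|u-u_h|$ on $K$ and that $u_h$ minimizes $F$ on $N$. Then all $t$ with $2\Theta(5\epsilon)<t\le R$ are verified.*

(b) *Let $f$ have growth of order $q\in[2,2m+1]$, where $q=2$ or $f$ is analytic. Suppose that (1.5) holds and that*
$$\omega(u)\le C_0(\eta^2+\eta t^m+t^{2m+1})\,t,\qquad t=|u-u_h|,\quad u\in K.\tag{2.6}$$
*There are $C,t_0>0$, independent of $u_h,F,\eta,r_u$, such that for $|u_h-\bar u|\le t_0$ all radii $t$ with $C(r_u+\eta^2)^{1/(q-1)}<t\le t_0$ are verified.*

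*In both cases, $|u_h-\bar u|<t/2$ for these radii.*

*Proof.* (a) Since $F(u_h)\le F(\bar u)$, (2.1) gives $f(u_h)-f(\bar u)\le\epsilon|u_h-\bar u|$. Now apply Lemma 2.4.

(b) Use (2.1) and (2.6) at $u_h+s(u-u_h)$, divide by $s$, and let $s\downarrow0$. With (1.5) this yields
$$f'(u_h)(u-u_h)\ge-(r_u+C_0\eta^2)|u-u_h|\qquad\forall u\in K.$$
Let $|u_h-\bar u|\le R_1$. By Lemma 2.5, the two displayed hypotheses of Lemma 2.4 hold with
$$\epsilon=c_1(r_u+C_0\eta^2)+C_0(\eta t^m+t^{2m+1}).$$
Let $\theta\in(0,1]$, $t\le\theta$ and $r_u+\eta^2\le\theta^2t^{q-1}$. Since $2m\ge q-1$, both $\eta t^m$ and $t^{2m+1}$ are at most $\theta t^{q-1}$. Hence $\epsilon\le C_1\theta t^{q-1}$ with $C_1=c_1(1+C_0)+2C_0$. Lemma 2.3 gives
$$2\Theta(5\epsilon)\le2(5C_1\theta/\kappa)^{1/(q-1)}\,t.$$
Fix $\theta$ so small that the right-hand side is less than $t$. The claim follows with $C=\theta^{-2/(q-1)}$ and $t_0=\min(\theta,R_1)$. ∎

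The last two results of this section prepare the converse statements.

**Lemma 2.7.** *Let $\bar u$ be a strict local solution and $\epsilon>0$. There is a unit vector $a$ such that every minimizer $\tilde u$ of $f(u)-2\epsilon\,a\cdot u$ on $N$ satisfies*
$$\tfrac12\Theta(\epsilon)\le|\tilde u-\bar u|\le\Theta(2\epsilon).$$

*Proof.* Comparison with $\bar u$ gives $f(\tilde u)-f(\bar u)\le2\epsilon|\tilde u-\bar u|$ for any unit vector $a$. This proves the upper bound. For the lower bound we may assume $r:=\Theta(\epsilon)>0$. Let $v$ attain the maximum in (2.3) and put $a=(v-\bar u)/r$. Comparison with $v$ gives
$$-2\epsilon|\tilde u-\bar u|\le f(\tilde u)-f(\bar u)-2\epsilon\,a\cdot(\tilde u-\bar u)\le f(v)-f(\bar u)-2\epsilon r\le-\epsilon r.\qquad∎$$

If $\bar u$ is not a strict local solution, a small perturbation can remove all local minimizers from a fixed ball. The difficulty is to avoid creating new ones. We use the set on which the gradient is radial, which is the tangency variety of [14].

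**Theorem 2.8.** *Let $f$ be analytic, and suppose that $\bar u\in U_{ad}\cap\operatorname{int}B$ is not a strict local solution. Then there are $R_0>0$ and $k\in\mathbb N$ such that, for every $\lambda\in(0,1]$, the function*
$$f_\lambda(u)=f(u)-\lambda|u-\bar u|^{2k}$$
*has no local minimizer relative to $U_{ad}$ in $B_{R_0}(\bar u)$.*

*Proof.* Assume $\bar u=0$. Choose $r>0$ such that $B_r(0)\subset\operatorname{int}B$, the function $f$ extends analytically to a neighborhood of $B_r(0)$, and (2.5) holds on $U_{ad}\cap B_r(0)$. For each index set $I$, the set
$$T_I=\{(t,\mu)\in(0,r)\times(0,\infty):\ \exists u\in\mathbb R^I,\ |u|=t,\ \nabla_If(u)=\mu u\}$$
is definable by (D1).

We claim that $T_I$ has empty interior. Otherwise (D2) provides a $C^1$ selection $u(t,\mu)$ on an open rectangle. Put $\varphi(t,\mu)=f(u(t,\mu))$. From $|u(t,\mu)|^2=t^2$ we obtain
$$\partial_\mu\varphi=\mu\,u\cdot\partial_\mu u=0,\qquad\partial_t\varphi=\mu\,u\cdot\partial_tu=\mu t.$$
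By the first identity $\varphi$ does not depend on $\mu$, which contradicts the second.

By (D3), the function
$$\mu_*(t)=\min\Big(\{1\}\cup\bigcup_I\{\mu:(t,\mu)\in T_I\}\Big)$$
is well defined and positive for small $t$. It is definable, so (D4) gives an integer $l\ge0$ with $\mu_*(t)\ge t^l$ for small $t$. Choose $k$ with $2k-2>l$. Then choose $R_0<r$ such that
$$2k\,t^{2k-2}<\mu_*(t)\qquad\text{for }0<t\le R_0.\tag{2.7}$$

Suppose that $u$ is a local minimizer of $f_\lambda$ with $0<t=|u|\le R_0$, and let $I=I(u)$. Then $u\in\mathbb R^I$ and $\nabla_If(u)=2k\lambda t^{2k-2}u$. So $(t,2k\lambda t^{2k-2})\in T_I$, contrary to (2.7).

Finally, by hypothesis there are admissible $u^{(i)}\to0$ with $u^{(i)}\ne0$ and $f(u^{(i)})\le f(0)$. They satisfy $f_\lambda(u^{(i)})<f_\lambda(0)$, so $0$ is not a local minimizer either. ∎

## 3. Application to the abstract problem

We now express $\omega$ through the residuals. Three further constants are needed, and they exist by Assumption 1.

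**Assumption 4.** *Constants $c_E,M_L,c_L$ are available such that, for $y,y'\in D$, $u,u'\in K$ and $\|p\|,\|p'\|\le M_p$,*
$$\|E_y(y,u)-E_y(y',u')\|\le c_E(\|y-y'\|+|u-u'|),\qquad\|\mathcal L_{yy}(y,u,p)\|\le M_L,$$
$$\|\mathcal L_{yy}(y,u,p)-\mathcal L_{yy}(y',u',p')\|\le c_L(\|y-y'\|+|u-u'|+\|p-p'\|).$$

We require these bounds on all of $D$. The two-norm variant in [1, Remark 1.2] is not treated here.

### 3.1. Error estimate for increments, computation of $\omega$

**Lemma 3.1.** *Let Assumptions 1, 2 and 4 hold. Put*
$$\epsilon_y=r_y/\delta,\qquad\epsilon_w(u)=\big(d_y(u)+c_E\epsilon_y\ell(u)\big)/\delta.$$
*Then Assumption 3 holds with*
$$\omega=\big(r_p+d_p+M_L\epsilon_y+\tfrac12M_L\epsilon_w\big)\epsilon_w+d_p\epsilon_y+\tfrac12c_L\epsilon_y^2\,\ell.\tag{3.1}$$

*Proof.* Fix $u\in K$ and write $y=\hat y(u)$, $p=\hat p(u)$. We split the state error at $u$ into the error at $u_h$ and a correction:
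$$e=S(u_h)-y_h,\qquad w=S(u)-y-e.$$
By (1.4), $\|e\|\le\epsilon_y$. Hence $y+e\in D$, and all segments used below lie in $D$.

Since $E(y_h+e,u_h)=0$, we have
$$E(y+e,u)=\rho_y(u)-\rho_y(u_h)+\int_0^1\big(E_y(y+se,u)-E_y(y_h+se,u_h)\big)e\,ds.$$
The right-hand side has norm at most $d_y+c_E\epsilon_y\ell$. So (1.4) gives $\|w\|\le\epsilon_w$.

At an exact state, $\mathcal L$ equals the cost for every multiplier. Thus $f(u)=\mathcal L(y+e+w,u,p)$ and $f(u_h)=\mathcal L(y_h+e,u_h,p_h)$. The difference in (2.1) is therefore $T_1+T_2$, where
$$T_1=\mathcal L(y+e+w,u,p)-\mathcal L(y+e,u,p),$$
$$T_2=\big[\mathcal L(y+e,u,p)-\mathcal L(y,u,p)\big]-\big[\mathcal L(y_h+e,u_h,p_h)-\mathcal L(y_h,u_h,p_h)\big].$$
For $s\in[0,1]$ we have
$$\|\mathcal L_y(y+e+sw,u,p)\|\le r_p+d_p+M_L(\epsilon_y+s\epsilon_w).$$
Integration in $s$ bounds $|T_1|$ by the first term of (3.1). Taylor's formula gives
$$T_2=\langle\rho_p(u)-\rho_p(u_h),e\rangle+\int_0^1(1-s)\big(\mathcal L_{yy}(y+se,u,p)-\mathcal L_{yy}(y_h+se,u_h,p_h)\big)[e,e]\,ds.$$
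Hence $|T_2|\le d_p\epsilon_y+\frac12c_L\epsilon_y^2\ell$. ∎

**Corollary 3.2.** *For bounds of accuracy $(\eta,m)$, the function (3.1) satisfies (2.6). For accuracy $(\eta,\infty)$ it satisfies $\omega(u)\le C_0\eta^2|u-u_h|$. The constant $C_0$ depends only on $\delta,c_E,M_L,c_L,M$ and $\operatorname{diam}B$.*

*Proof.* Let $t=|u-u_h|\le\operatorname{diam}B$. Both $d_p$ and $\epsilon_w$ are at most $C(\eta t+t^{m+1})$. Inserting this in (3.1) gives
$$\omega\le C(\eta+t^{m+1})(\eta t+t^{m+1}),$$
which implies (2.6). For accuracy $(\eta,\infty)$ the terms $t^{m+1}$ are absent. ∎

The factor $|u-u_h|$ determines the rate. Estimating $f(u)-F(u)$ and $f(u_h)-F(u_h)$ separately by $C\eta^2$ would lead to the radius $\eta^{2/q}$ instead of $\eta^{2/(q-1)}$.

### 3.2. Approximating families, computation of $d_y$ and $d_p$

In this subsection $E$ is strongly monotone, and $E$ and $g$ are of class $C^{m+1,1}$. For $m=1$ this is the smoothness in Assumption 1.

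Given $y_h$ and $p_h$, the Taylor family of degree $m$ requires $2\binom{n+m}{m}-2$ linear solves. All of them use the Galerkin matrix of $E_y(y_h,u_h)$ or its transpose. No further equation has to be solved to evaluate $F$.

For a multi-index with $1\le|\gamma|\le m$, the functional $\partial^\gamma\rho_y(u_h)$ is the residual of the linear equation that defines $\partial^\gamma S_h(u_h)$. Let $r_{y,\gamma}$ bound its norm. Let $c_{\rho_y}$ be a Lipschitz constant of the $m$-th derivative of $\rho_y$, obtained from the chain rule. By Taylor's formula we may take
$$d_y(u)=\sum_{1\le|\gamma|\le m}\frac{r_{y,\gamma}}{\gamma!}\,t^{|\gamma|}+\frac{c_{\rho_y}}{(m+1)!}\,t^{m+1},\qquad t=|u-u_h|,\tag{3.2}$$
and likewise for $d_p$.

The residuals are controlled by the best approximation error
$$b_{h,m}=\max_{u\in K,\ |\gamma|\le m}\operatorname{dist}\big(\partial^\gamma(S,P)(u),\,Y_h\times Y_h\big).$$

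**Lemma 3.3.** *Suppose that the norms of the residuals, of their increments and of their derivatives are overestimated by at most a fixed factor. Then the Taylor family with (3.2) has accuracy $(Cb_{h,m},m)$, and the Galerkin family has accuracy $(Cb_{h,1},\infty)$. The constants $M,M_p$ and the set $D$ can be chosen independently of $Y_h$ and $u_h$. If $\operatorname{dist}(y,Y_h)\to0$ for every $y\in Y$, then $b_{h,m}\to0$.*

*Proof.* For $x=(y,p)$ put $G(x,u)=(E(y,u),\mathcal L_y(y,u,p))$. This mapping is of class $C^{m,1}$. Write $X=(S,P)$, $X_h=(S_h,P_h)$ and $b=b_{h,m}$. Note that $b$ is bounded independently of $Y_h$.

Strong monotonicity makes $E_y$ coercive with constant $\delta$, and $X$ and $X_h$ are uniformly bounded. The derivative $G_x$ is block triangular with diagonal blocks $E_y$ and $-E_y^*$. Hence $G_x$ and its Galerkin restrictions have uniformly bounded inverses on bounded sets. In particular, $X$ and $X_h$ are of class $C^m$. We show by induction that
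$$\|\partial^\gamma(X-X_h)(u)\|\le Cb\qquad\text{for }|\gamma|\le m,\ u\in K.\tag{3.3}$$

For $\xi\in Y_h$ we have $\delta\|S-S_h\|^2\le\langle E(S,u)-E(S_h,u),S-\xi\rangle$. This gives $\|S-S_h\|\le Cb$. If $\xi\in Y_h$ is a best approximation of $P$, then
$$\delta\|P_h-\xi\|^2\le\langle\mathcal L_y(S_h,u,\xi)-\mathcal L_y(S,u,P),P_h-\xi\rangle\le Cb\,\|P_h-\xi\|.$$
This proves (3.3) for $\gamma=0$.

For $1\le|\gamma|\le m$ and any $C^m$ map $Z$, the chain rule gives
$$\partial^\gamma[G(Z(u),u)]=G_x(Z,u)\,\partial^\gamma Z+H_\gamma[Z].\tag{3.4}$$
The term $H_\gamma[Z]$ depends only on $u$ and on the derivatives of $Z$ of order less than $|\gamma|$. This dependence is Lipschitz continuous on bounded sets. Expression (3.4) is zero for $Z=X$, and it vanishes on $Y_h\times Y_h$ for $Z=X_h$.

Let $\xi\in Y_h\times Y_h$ be a best approximation of $\partial^\gamma X$. By the induction hypothesis, $G_x(X_h,u)\xi+H_\gamma[X_h]$ has norm at most $Cb$. On $Y_h\times Y_h$ this functional equals $G_x(X_h,u)(\xi-\partial^\gamma X_h)$. Discrete stability now gives (3.3).

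From (3.3) and (3.4), the derivatives of $X_h$ up to order $m$ are uniformly bounded, and
$$\|\partial^\gamma[G(X_h(u),u)]\|\le Cb\qquad\text{for }|\gamma|\le m,\ u\in K.$$
With $m=1$ and the mean value inequality, this proves the claim for the Galerkin family.

The Taylor family has the same derivatives at $u_h$ up to order $m$, so all its residual coefficients in (3.2) are $O(b)$. Its own coefficients are uniformly bounded, which bounds $c_{\rho_y}$ and $c_{\rho_p}$. Both families are uniformly bounded and uniformly Lipschitz continuous. Hence $M$, $M_p$ and a large ball $D$ can be fixed. The last claim follows because the sets $\partial^\gamma X(K)$ are compact. ∎

### 3.3. Perturbations that the discretization does not see

Let $\tau>0$, and let $\phi$ be a polynomial such that $\phi$ and all its derivatives have norm at most $1$ on $K$. We add one unresolved mode to the state. Problem $(\mathrm P_{\tau,\phi})$ has the state space $Y\times\mathbb R$ with norm $(\|y\|^2+s^2)^{1/2}$, the same $j$ and $U_{ad}$, and
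$$\tilde E(y,s,u)=\big(E(y,u),\ \delta s-\tau\phi(u)\big),\qquad\tilde g(y,s)=g(y)+\tau s.$$
It is discretized by $Y_h\times\{0\}$, which we identify with $Y_h$.

**Lemma 3.4.** *Problem $(\mathrm P_{\tau,\phi})$ satisfies Assumptions 1 and 4 with the same constants $\delta,c_E,M_L,c_L$ as (P). It inherits strong monotonicity and analyticity from (P). It has the same discrete problem and, for every approximating family, the same $F$. Its residuals are $(\rho_y,-\tau\phi)$ and $(\rho_p,\tau)$. Its reduced functional is*
$$f+\tau^2\phi/\delta.$$

*Proof.* The new state component is $s=\tau\phi(u)/\delta$. Replace $D$ by $D\times(-s_0,s_0)$ with $s_0$ large. The derivative of $\tilde E$ with respect to the state is $\operatorname{diag}(E_y,\delta)$, and the added terms are affine in the state. This gives the claims on the constants. With the additional multiplier $\pi$, the Lagrange functional is
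$$\mathcal L(y,u,p)+\tau s-\pi(\delta s-\tau\phi(u)).$$
The remaining claims follow by evaluating it and its derivatives at $s=\pi=0$. ∎

We call a verification method *residual-based* if its input consists of the following:

- the discrete problem and approximating families;
- the constants $\delta,c_E,M_L,c_L$;
- upper bounds for the residuals, their increments and their derivatives.

It is *reliable* if its output is true for every problem satisfying Assumption 1 for which the input is valid.

The input has *slack* $\tau$ if every residual bound exceeds the true norm by at least $\tau$, or by $\tau|u-u_h|$ in the case of increments. By Lemma 3.4, such input is valid for all problems $(\mathrm P_{\tau,\phi})$ as well. Bounds of accuracy $(\eta,m)$ can be given slack $\eta$ at the price of doubling $\eta$.

### 3.4. Main result

**Theorem 3.5.** *Let Assumptions 1, 2 and 4 hold, and let $\omega$ be given by (3.1).*

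(a) *If $B_t(u_h)\subset B$ and (2.2) holds, then (P) has a local solution $\bar u$ with*
$$|\bar u-u_h|<t,\qquad\|S(\bar u)-y_h\|\le\delta^{-1}(r_y+M_{E_u}t).$$
*Under the additional conditions of Corollary 2.2, it satisfies SSC.*

(b) *Let $\bar u$ be any strict local solution, with $R$, $N$ and $\Theta$ as in (2.3). Let the bounds have accuracy $(\eta,\infty)$, and let $u_h$ minimize $F$ on $N$. Then every radius with*
$$2\Theta(5C_0\eta^2)<t\le R$$
*is verified.*

(c) *Let $\bar u$ be a local solution with growth of order $q\ge2$, where $q=2$ or the data are analytic. Let the bounds have accuracy $(\eta,m)$ with $2m+1\ge q$. There are $C,t_0>0$, independent of $Y_h,u_h,\eta,r_u$, such that for $|u_h-\bar u|\le t_0$ every radius with*
$$C\,(r_u+\eta^2)^{1/(q-1)}<t\le t_0$$
*is verified.*

*In (b) and (c), the verified balls contain $\bar u$.*

*Proof.* Lemma 3.1 provides Assumption 3. Part (a) follows from Theorem 2.1, Corollary 2.2 and
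$$\delta\|S(\bar u)-y_h\|\le\|E(y_h,\bar u)\|\le r_y+M_{E_u}t.$$
Parts (b) and (c) follow from Corollary 3.2 and Theorem 2.6. ∎

The test in (a) uses neither $q$ nor $\kappa$. If $m$ is too small, it may fail, but it cannot give a wrong answer. For analytic data, Lemma 2.3 shows that (c) covers every strict local solution once $m$ is large enough.

Under SSC we may take $m=1$, which costs $2n$ linear solves. If $r_u=0$ and $\eta=O(h^k)$, the verified radius is then $O(h^{2k})$, whereas (1.3) gives $O(h^k)$.

**Corollary 3.6.** *Let $E$ be strongly monotone, and let $\operatorname{dist}(y,Y_h)\to0$ as $h\to0$ for every $y\in Y$. Suppose that the residual norms are computed up to a fixed factor, as in Lemma 3.3. Let $\bar u$ be a strict local solution. Then for small $h$ there are local solutions $u_h$ of the discrete problems and verified radii $t_h$ with $|\bar u-u_h|<t_h\to0$.*

*Proof.* Use the Galerkin family, for which $F$ does not depend on $u_h$, and let $u_h$ minimize $F$ on $N$. Lemma 3.3 gives accuracy $(\eta,\infty)$ with $\eta\to0$. By Lemma 2.3 and Theorem 3.5(b), the radii $t_h=2\Theta(5C_0\eta^2)+h$ have the required properties. Since $u_h\to\bar u$, the point $u_h$ is eventually a discrete local solution. ∎

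**Theorem 3.7.** *Consider a reliable residual-based method whose input for (P) has slack $\tau>0$.*

(a) *Let $\bar u$ be a strict local solution. Any ball that the method asserts to contain a minimizer of the reduced functional over $N$ has radius at least*
$$\tfrac14\Theta(c_2\tau^2),\qquad c_2=\big(2\delta\max\{1,\operatorname{diam}B\}\big)^{-1}.$$
*For analytic data and exact order $q$, this is at least $c\,\tau^{2/(q-1)}$ for small $\tau$.*

(b) *Let the data be analytic, and suppose that $\bar u\in U_{ad}\cap\operatorname{int}B$ is not a strict local solution. There is $R_0>0$, independent of $\tau$ and $Y_h$, such that the method cannot assert the existence of a local solution in $B_{R_0}(\bar u)$.*

*Proof.* (a) Take $a$ from Lemma 2.7 with $\epsilon=c_2\tau^2$, and put
$$\phi(u)=-\frac{a\cdot(u-\bar u)}{\max\{1,\operatorname{diam}B\}}.$$
The reduced functional of $(\mathrm P_{\tau,\phi})$ is $f(u)-2\epsilon\,a\cdot(u-\bar u)$. The input is valid for both problems. So the ball contains both $\bar u$ and a point at distance at least $\frac12\Theta(\epsilon)$ from $\bar u$. The last claim follows from Lemma 2.3.

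(b) Take $k$ and $R_0$ from Theorem 2.8, and put $\phi(u)=-c|u-\bar u|^{2k}$. Choose $c>0$ so small that $\phi$ meets the normalization in Section 3.3 and $c\tau^2\le\delta$. Then the input is valid for $(\mathrm P_{\tau,\phi})$, which has no local solution in $B_{R_0}(\bar u)$. ∎

With $\tau=\eta$, part (a) matches Theorem 3.5(b) up to constants inside and outside $\Theta$, for each individual problem. For analytic data it also matches the exponent of $\eta$ in Theorem 3.5(c). Part (b) is the converse of Corollary 3.6 for analytic data.

Theorem 3.7 has two restrictions. Its comparison problems belong to the abstract class and need not have the form (1.1) or (1.2). Also, part (a) concerns minimizers over a fixed neighborhood, as does the second statement of Theorem 2.1. It does not exclude further local solutions of the comparison problem closer to $\bar u$.

## 4. Application to parameter optimization problems

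Let $\Omega$ be a bounded Lipschitz domain, and equip $Y=H_0^1(\Omega)$ with the norm $\|\nabla y\|_{L^2}$. Denote by $I_2$ the norm of the embedding into $L^2(\Omega)$. Let $b,y_d\in L^2(\Omega)$ and $g(y)=\frac12\|y-y_d\|_{L^2}^2$, and let $j$ be a polynomial.

### 4.1. Computation of constants and residuals

Consider (1.1) with a measurable partition $(\Omega_i)$ of $\Omega$ and $u_a>0$. Put $\langle A_iy,v\rangle=\int_{\Omega_i}\nabla y\cdot\nabla v\,dx$ and $A(u)=\sum_iu_iA_i$. Then $E(y,u)=A(u)y-b$ is analytic and strongly monotone. Since $\|A(v)\|\le|v|$ and $\mathcal L_{yy}=g''$, we can take
$$\delta=\min_iu_{a,i},\qquad c_E=1,\qquad M_L=I_2^2,\qquad c_L=0.$$

Starting from $y_0=y_h$ and $p_0=p_h$, the coefficients of the Taylor family are the Galerkin solutions of
$$A(u_h)y_\gamma=-\sum_{i:\gamma_i>0}A_iy_{\gamma-e_i},\qquad A(u_h)p_\gamma=y_\gamma-\sum_{i:\gamma_i>0}A_ip_{\gamma-e_i},$$
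where $e_i$ is the $i$-th unit multi-index. The function $F$ is a polynomial. With (3.2) and $\ell(u)=M|u-u_h|$, the function $\omega$ is constant on $\Sigma_t$. So (2.2) is a polynomial inequality in $n$ variables. The cost of checking it may grow exponentially with $n$, but it involves no further discrete equations.

All residuals have the form $v\mapsto\int_\Omega(\xi\cdot\nabla v+\zeta v)\,dx$. For every $\sigma\in H(\operatorname{div})$, the norm of such a functional is at most
$$\|\xi+\sigma\|_{L^2}+I_2\|\zeta+\operatorname{div}\sigma\|_{L^2}.$$
The constant-free technique of [1, Section 4.1] therefore applies to them.

In (1.2), let the $\nu_i$ be polynomials, of any degree in two dimensions and of degree at most five in three dimensions. Then $E$ is a continuous polynomial mapping, so the data are analytic. Proposition 1.1(i) applies if the $\nu_i$ are non-decreasing and $u_a\ge0$. Without monotonicity, Assumption 1 can be checked by Proposition 1.1(ii).

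### 4.2. An example with a degenerate solution

We do not report numerical experiments, but treat an example in closed form. Let $\Omega=(0,1)$ and $U_{ad}=[\frac12,2]\subset\operatorname{int}B$. Consider
$$\min\ \tfrac12\|y-\tfrac25\|_{L^2}^2+\tfrac1{60}(u-2)^2\quad\text{subject to}\quad-(uy')'=2,\quad y(0)=y(1)=0.$$
The state is $S(u)=z/u$ with $z(x)=x(1-x)$. From $\int z=\frac16$ and $\int z^2=\frac1{30}$ we find
$$f(u)-f(1)=\frac{(u-1)^4}{60u^2},\qquad f'(u)=\frac{(u-1)^3(u+1)}{30u^3}.$$
The only stationary point is the global solution $\bar u=1$. It has exact order $q=4$, and $f''(1)=0$. Hence the hypotheses of [1, Theorem 3.22] hold on no mesh.

We use continuous piecewise linear elements on a uniform mesh of size $h$. Then $S_h(u)=z_h/u$, where $z_h$ is the nodal interpolant of $z$. On a cell $[x_i,x_{i+1}]$ we have $z-z_h=(x-x_i)(x_{i+1}-x)$. This gives
$$\int z_h=\frac{1-h^2}{6},\qquad\int z_h^2=\frac1{30}-\frac{h^2}{18}+\frac{h^4}{45}.$$
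The discrete reduced functional $f_h$ therefore satisfies
$$30u^3f_h'(u)=(u-1)^3(u+1)-\big(2u-\tfrac53\big)h^2-\tfrac23h^4.$$
For small $h$ the end points of $U_{ad}$ are not stationary. So all discrete stationary points are zeros of the right-hand side. They converge to $1$ and satisfy
$$u_h-\bar u=(h^2/6)^{1/3}\,(1+o(1)).\tag{4.1}$$

In one dimension the residual norms can be evaluated exactly: the norm of the functional in Section 4.1 is the $L^2$-distance of $\xi-\int_0^x\zeta$ from the constants. The state, the adjoint state and their sensitivities are smooth. Lemma 3.3 thus gives $\eta=O(h)$, and $r_u=0$. By (4.1), no estimate of the form $|\bar u-u_h|\le C(r_u+r_y+r_p)$ can hold.

Theorem 3.5(c) applies with $m=2$, which requires four additional linear solves. For all small $h$ it yields a verified radius of order $h^{2/3}$. By (4.1), this guaranteed bound exceeds the true error by at most a constant factor.
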